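# Dual Descent for Distributed Inference with Estimated Channels: A Counterexample and a Short Proof of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Gholami et al. on distributed inference with compressed activations. It bounds the delay, the dual variables and the accuracy loss of a dual descent algorithm that acts on channel estimates. The theorem is false as stated: one task on two constant links satisfies every assumption and violates all three conclusions. We prove two corrected versions, with the original constants, from one telescoped inequality. The first keeps the algorithm and replaces one bound on the estimation error. Its long-run delay guarantee covers tasks that are active in $\omega(\sqrt T)$ of the first $T$ slots. The second keeps the error bounds and adds a fallback test to the algorithm. It covers every task that is active infinitely often, and requires causal estimates and a known baseline allocation with a known feasibility margin. Both versions state as hypotheses the conditions on the baseline and the optimal policy that justify the independence steps of the original proof.

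## 1 Introduction

A neural network that is too large for one edge device can be split into stages and run as a pipeline. Its throughput is then set by the slowest stage or link. Compressing the activations sent between stages relieves slow links but lowers accuracy. Gholami et al. [1] manage this tradeoff without channel state information (CSI). Their algorithm chooses compression rates from estimated delays and updates its multipliers with realized delays.

Their main result [1, Thm. 4], with single-task version [1, Thm. 3], makes three claims. The delay targets are met on average, the multipliers have bounded average, and the accuracy is within an explicit gap of the optimum. That statement has no proof at full strength, because it is false. We show how to correct it and give a shorter proof of the corrected statement.

- We give a deterministic instance on which all three claims fail, and we locate the invalid step in [1] (Theorem 1).
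- We prove the bounds for the original algorithm when one error bound is taken relative to the maximum-compression baseline (Theorem 2). This hypothesis follows from the original one whenever the invalid step happens to hold, for example for one task on one link. The long-run delay guarantee requires a task to be active in $\omega(\sqrt T)$ slots.
- We prove the bounds under the original error assumptions, for all tasks active infinitely often, after adding one test to the algorithm (Theorem 3). This needs causal estimates and knowledge of the baseline and its margin.

Both positive results hold at every finite horizon. They read baseline feasibility conditionally on the past, and their accuracy bounds apply to comparison policies that satisfy condition (4) below.

Section 2 discusses earlier work, and Section 3 sets out the model and the results. Section 4 compares the two algorithms on the counterexample, and Section 5 closes. All proofs appear in the appendices.

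## 2 Related Work

**Communication-Aware Distributed Inference.** The model, the original algorithm and the form of the bounds are due to [1], and we know of no other analysis of this algorithm. The argument in [1, Apps. E and F] treats one task and many tasks separately. It expands the drift for each comparison policy and relies on a three-case analysis of bottlenecks, which is incorrect. It also invokes a uniform bound on the expected multipliers, although it derives only a time-averaged one. Our proof of Theorem 2 telescopes once, covers any number of tasks, and needs neither the case analysis nor the uniform bound.

**Lyapunov Optimization.** Squaring a queue update, telescoping, and comparing with a fixed policy is the drift-plus-penalty method [2, 3], which also allows additive solver errors. The closest short treatment is Neely's [4], where the controller observes the true state. Our Lemma 1 is an instance of this method, proved here in full, and we claim no novelty for the technique. Drift arguments have also been applied to scheduling with imperfect CSI [5].

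**Fallback Control.** The test in Theorem 3 combines two known ideas. One is to compare a proposed action with an alternative by its weight, as in Tassiulas's randomized scheduler [6]. The other is to back up an untrusted controller with a safe one [7]. Bilal et al. [8] recently used a filter of the second kind to enforce negative queue drift above a threshold.

## 3 Methodology

### 3.1 System Model

**Tasks and Decisions.** We use the model of [1]. There are $K$ tasks. In slot $t$, a given set $\mathcal K(t)$ of them is active, with given target rates $R_k(t)$. Let $\mathcal T_k(T)$ be the set of slots $t\le T$ in which task $k$ is active, and let $N_k(T)=|\mathcal T_k(T)|$. An unadorned $\sum_k$ runs over $\mathcal K(t)$.

A decision $x=(\boldsymbol\eta,\boldsymbol s)$ consists of compression rates $\eta_{i,k}\in[\eta^{\min}_{i,k},1]$ and positive computation and bandwidth shares. The shares sum to at most one on each node and link. With stage times $\tau_{i,k}$, activation sizes $a_{i,k}$ and link capacities $\boldsymbol c$, task $k$ has delay

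$$D_k(x,\boldsymbol c)=\max\Big\{\max_i\frac{\tau_{i,k}}{s^{\rm cmp}_{i,k}},\ \max_i\frac{a_{i,k}\eta_{i,k}}{c_{i,k}\,s^{\rm com}_{i,k}}\Big\}.\tag{1}$$

The true capacities are $\boldsymbol c(t)$, and the controller sees an estimate $\hat{\boldsymbol c}(t)$. The excess delay and the estimation error of a decision are

$$g_{k,t}(x)=D_k(x,\boldsymbol c(t))-\frac1{R_k(t)},\qquad \Delta_{k,t}(x)=D_k(x,\boldsymbol c(t))-D_k(x,\hat{\boldsymbol c}(t)).$$

**Overall Objective.** Task $k$ has weight $w_k>0$ and accuracy function $A_k$. The utility in slot $t$ is $U_t(x)=\sum_k w_kA_k(\boldsymbol\eta_k)$. The goal is high average utility with nonpositive average excess delay for each task.

### 3.2 Estimated-CSI Design

Fix $\mu,\epsilon>0$. Given multipliers $\lambda_k(t)$, put $\Lambda_t=\sum_k\lambda_k(t)$ and define the true and estimated *scores*

$$J_t(x)=U_t(x)-\mu\sum_k\lambda_k(t)g_{k,t}(x),\qquad \hat J_t(x)=J_t(x)+\mu\sum_k\lambda_k(t)\Delta_{k,t}(x).\tag{2}$$

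The true capacities cancel in $\hat J_t$, which is the Lagrangian of [1] up to a term independent of $x$.

> **Algorithm 1 (Estimated Stochastic Dual Descent [1]).** Start with $\lambda_k(1)=\epsilon$. In each slot $t$:
>
> 1. **Primal step.** Compute an approximate maximizer $z_t$ of $\hat J_t$.
> 2. **Execute.** Run $x_t=z_t$.
> 3. **Dual step.** Leave inactive multipliers unchanged. For active $k$, set
> $$\lambda_k(t+1)=\max\{\epsilon,\ \lambda_k(t)+g_{k,t}(x_t)\}.\tag{3}$$

Let $G_t=\sup_x\hat J_t(x)-\hat J_t(z_t)\ge0$ be the solver's gap. Write $\mathbb E_t$ for expectation given the history $\mathcal F(t)$ at the start of slot $t$. This history determines the multipliers $\lambda_k(t)$. All expectations that appear are assumed finite. The assumptions below apply to every $t$ and every active $k$, along the trajectory of the algorithm being run.

**Assumption 1 (Objective):** $A_k$ is concave, with values in $[A_k^{\min},A_k^{\max}]$. We write $U_t^{\min}=\sum_kw_kA_k^{\min}$ and $U_t^{\max}=\sum_kw_kA_k^{\max}$. Our proofs of the bounds do not use concavity.

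**Assumption 2 (Second Moment):** $\mathbb E[g_{k,t}(x_t)^2]\le\xi^2$.

**Assumption 3 (Estimation Error):** For constants $\delta,\delta^+>0$, (a) $\mathbb E_t\Delta_{k,t}(x_t)\le\delta$ and (b) $\mathbb E_t\max\{0,\Delta_{k,t}(x_t)\}\le\delta^+$.

**Assumption 4 (Feasibility):** A fixed sequence of *baseline* decisions $x_t^0=(\boldsymbol\eta^{\min},\boldsymbol s^0(t))$ satisfies $\mathbb E_tg_{k,t}(x_t^0)\le-\gamma$, where $\sigma:=\gamma-\delta^+>0$.

**Assumption 5 (Solver Gap):** $\mathbb EG_t\le C_{\rm gap}$.

Accuracy is measured against a *benchmark*. This is a sequence of decisions $x_t^*$ that satisfies, for a constant $\delta^*\le\delta$,

$$\mathbb E_tg_{k,t}(x_t^*)\le0,\qquad \mathbb E_t\Delta_{k,t}(x_t^*)\le\delta,\qquad \mathbb E[\lambda_k(t)\Delta_{k,t}(x_t^*)]\ge\delta^*\,\mathbb E\lambda_k(t).\tag{4}$$

**Relation to the Original Hypotheses.** Assumptions 1–5 are those of [1], except that Assumption 4 is printed there without conditioning. The proof in [1] then treats the baseline delay as independent of the multipliers. For i.i.d. channels the two forms coincide. Stationarity alone would not suffice: a channel drawn once and then frozen may be infeasible with small probability, and then $\mathbb E\lambda_k(t)$ grows linearly under any decisions.

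The benchmark in [1] is the optimal stationary policy, with value $A^*$ and mean error $\delta^*$. The proof there factors $\lambda_k(t)$ out of the expectations of this policy's delay and error. The first and third conditions in (4) make those steps legitimate. If the error is correlated with the multipliers, any almost sure lower bound on $\mathbb E_t\Delta_{k,t}(x_t^*)$ can serve as $\delta^*$. The second condition is Assumption 3(a) for the benchmark. Theorem 2 does not use it and needs only $\delta^*\le\delta$, as does the last step of the proof in [1].

**Performance Guarantees.** Put $\rho_k(T)=N_k(T)/T$ and

$$b_T=\frac{\xi^2+\epsilon^2}{2}\sum_{k=1}^K\rho_k(T),\qquad B_T=\frac{\sum_{k=1}^K\rho_k(T)w_k(A_k^{\max}-A_k^{\min})+C_{\rm gap}}{\mu\sigma}+\frac{b_T}{\sigma}.$$

We seek the following bounds for every horizon $T$, every task and every benchmark.

*Constraint satisfaction:*
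$$\sum_{t\in\mathcal T_k(T)}\mathbb Eg_{k,t}(x_t)\le\sqrt{2\sigma B_TT}.\tag{5}$$

*Dual variable stability:*
$$\frac1T\sum_{t=1}^T\mathbb E\Lambda_t\le B_T.\tag{6}$$

*Optimality gap:*
$$\frac1T\sum_{t=1}^T\mathbb EU_t(x_t)\ge\frac1T\sum_{t=1}^T\mathbb EU_t(x_t^*)-\mu b_T-C_{\rm gap}-\mu B_T(\delta-\delta^*).\tag{7}$$

When the activity frequencies converge, $B_T$ tends to the constant $B_{\rm dual}$ of [1]. The three conclusions of [1, Thm. 4] are the limiting forms of (6) and (7), together with nonpositive long-run average excess delay over each task's active slots. We read these limits as upper or lower limits, since they need not exist. The case $K=1$, $C_{\rm gap}=0$ is [1, Thm. 3].

**Theorem 1 (Counterexample).** *There is an instance with one always-active task, two links, constant capacities and estimates, an increasing affine accuracy function and an exact solver, with the following properties. Assumptions 1–5 hold, and the optimal stationary policy satisfies (4). Algorithm 1 violates all three conclusions of [1, Thms. 3 and 4].*

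Section 4 describes the instance and App. A verifies it. The step that fails, in Part B of both proofs in [1], is the claim that

$$\Delta_{k,t}(x_t)-\Delta_{k,t}(x_t^0)\le\max\{0,\Delta_{k,t}(x_t)\}.\tag{8}$$

The bottleneck under $\hat{\boldsymbol c}$ need not be the bottleneck under $\boldsymbol c$, and Assumption 3 puts no limit on overestimating the baseline's delay.

Both corrections rest on the next lemma, which reduces all three guarantees to two lower bounds on the true score.

**Lemma 1 (Two Comparisons Suffice).** *Let the decisions $x_t$ be chosen in any way, with multipliers started and updated as in Algorithm 1. Suppose that Assumptions 1 and 2 hold, that $\sigma>0$, and that for all $t$*

$$\mathbb EJ_t(x_t)\ge U_t^{\min}-C_{\rm gap}+\mu\sigma\,\mathbb E\Lambda_t.\tag{9}$$

*Then (5) and (6) hold. If also $\delta^*\le\delta$ and, for all $t$,*

$$\mathbb EJ_t(x_t)\ge\mathbb EU_t(x_t^*)-C_{\rm gap}-\mu(\delta-\delta^*)\,\mathbb E\Lambda_t,\tag{10}$$

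*then (7) holds.*

We prove the lemma in App. B.

#### 3.2.1 Estimated-CSI – Original Algorithm

The first correction bounds the left side of (8) on average.

**Assumption 3(b′) (Error Relative to the Baseline):** $\mathbb E_t[\Delta_{k,t}(x_t)-\Delta_{k,t}(x_t^0)]\le\delta^+$.

**Theorem 2 (Bounds for the Original Algorithm).** *Under Assumptions 1–5, with 3(b) replaced by 3(b′), Algorithm 1 satisfies (5) and (6). It satisfies (7) for every benchmark obeying (4). In particular, every task with $N_k(T)/\sqrt T\to\infty$ has*

$$\limsup_{T\to\infty}\frac1{N_k(T)}\sum_{t\in\mathcal T_k(T)}\mathbb Eg_{k,t}(x_t)\le0.\tag{11}$$

App. C derives this from Lemma 1 by two substitutions. The condition on $N_k(T)$ covers the single-task setting and every task with positive activity frequency. Wherever (8) holds, 3(b) implies 3(b′). The same implication holds in two cases that are easy to recognize.

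**Lemma 2 (When No Replacement Is Needed).** *Assumption 3(b) implies 3(b′) if (i) there is one task, on one link, with full shares, or (ii) $\hat{\boldsymbol c}(t)\ge\mathbb E_t\boldsymbol c(t)$ on every link in every slot.*

App. D contains the proof. By (i), a single-task counterexample to the bounds needs at least two links.

#### 3.2.2 Estimated-CSI – Original Error Assumptions

The second correction stops judging the baseline by the channel estimate. Assumption 4 already guarantees that its conditional expected score is at least

$$S_t=U_t^{\min}+\mu\gamma\Lambda_t.$$

> **Algorithm 2 (Dual Descent with Fallback).** Take $x_t^0$, $\gamma$ and the accuracy bounds as additional inputs. Run Algorithm 1 with step 2 replaced by:
>
> 2. **Execute.** If $S_t\ge\min\{\hat J_t(z_t),\,U_t^{\max}\}$, run $x_t=x_t^0$. Otherwise run $x_t=z_t$.

**Theorem 3 (Bounds with Fallback).** *Suppose that Assumptions 1–5 hold and that $\hat{\boldsymbol c}(t)$ and $z_t$ are causal, that is, $\mathcal F(t)$-measurable. Then Algorithm 2 satisfies (5) and (6). It satisfies (7) for every benchmark obeying (4). Moreover, with $\theta=\frac1{\mu\gamma}\sum_{k=1}^Kw_k(A_k^{\max}-A_k^{\min})$,*

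$$\sum_{t\in\mathcal T_k(T)}\mathbb Eg_{k,t}(x_t)\le\theta+\xi\sqrt{N_k(T)}.\tag{12}$$

*Hence (11) holds for every task that is active infinitely often.*

We establish this in App. E. For one task, the baseline is maximum compression with full shares. For several tasks, [1, App. G] discusses computing a margin from equal shares when the channel distribution is known.

## 4 Evaluation

### 4.1 Setup

One task of weight 1 runs on three nodes joined by two links, with full shares. All stage times and activation sizes equal 1, and the target delay is $1/R=10$. In every slot,

$$\boldsymbol c=\big(1,\tfrac1{11}\big),\qquad\hat{\boldsymbol c}=\big(\tfrac1{12},\tfrac1{11}\big),\qquad\boldsymbol\eta^{\min}=\big(\tfrac{11}{12},\tfrac1{11}\big).$$

The accuracy, in percentage points, is

$$A(\boldsymbol\eta)=240\eta_1+11\eta_2-160\in[61,91].$$

We use an exact solver with $\mu=1/41$ and $\epsilon=1$. The assumptions hold with $\gamma=\xi=9$, $\delta=\delta^+=1$ and $C_{\rm gap}=0$.

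### 4.2 Results

The table lists exact long-run averages, which are computed in App. A.

| | Accuracy | Delay | Multiplier |
|---|---|---|---|
| Optimal stationary policy | 90 | 10 | – |
| Claimed in [1] | ≥ 77.375 | ≤ 10 | ≤ 158.875 |
| Algorithm 1 | 71 | 11 | ∞ |
| Algorithm 2 | 88 | 10 | 107.5 |

**Why Algorithm 1 Fails.** The controller believes that link 1 is always the bottleneck, so it sees no benefit in compressing link 2. The true bottleneck is link 2. Raising the multiplier does not change this belief, so the delay target is missed for every choice of $\mu$ and $\epsilon$.

**Lower Confidence Bounds.** The experiments in [1] estimate capacity as a mean minus $\beta$ standard deviations. With exact moments and any $\beta>1$, that rule can produce the same failure. Let $c_1(t)$ be i.i.d. and uniform on $\{1,1+2v\}$, where $v=11/(12(\beta-1))$. The estimate is $1+v-\beta v=1/12$. Since $c_1(t)\ge1$, all true delays are unchanged.

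## 5 Conclusion

The bounds claimed in [1] can fail when the estimator makes a feasible baseline look infeasible. Under the conditional hypotheses of Section 3.2, they hold with the same constants if the error is bounded relative to the baseline, or if a causal controller can fall back on a baseline with known margin. One case is left unsettled. We have not proved (11) for the original algorithm under 3(b′) when $N_k(T)/\sqrt T$ does not tend to infinity. Algorithm 2 has no such restriction.

## A Proof of Theorem 1

Take the instance of Section 4.1. Full shares minimize the estimated delay for every $\boldsymbol\eta$, so fixing them is also an exact primal step for the multi-task algorithm with $K=1$. On the feasible box, $\eta_1\le1\le11\eta_2\le11\le12\eta_1$. Hence (1) gives

$$D(x,\boldsymbol c)=11\eta_2,\qquad D(x,\hat{\boldsymbol c})=12\eta_1.$$

**The assumptions hold.** Every feasible $\boldsymbol\eta$ has $\Delta\le0$ and $|g|\le9$, and the baseline has $g=-9$. So Assumptions 1–5 hold with the stated constants, and $\sigma=8$.

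Since $A\le80+D(x,\boldsymbol c)$, no policy with mean delay at most 10 has mean accuracy above 90. The constant choice $\boldsymbol\eta^*=(1,10/11)$ attains $A^*=90$ and satisfies (4) with $\delta^*=-2$. We have $b_T=41$ and $B_T=1271/8=158.875$. The accuracy claimed in [1] is therefore at least

$$90-1-3\cdot\tfrac{31}{8}=77.375.$$

**The conclusions fail.** Up to a term independent of $\boldsymbol\eta$, the estimated score is

$$12\,(20-\mu\lambda(t))\,\eta_1+11\eta_2.$$

Every maximizer has $\eta_2=1$. The delay is thus 11 in every slot, and $\lambda(t)=t$. This refutes the first two conclusions. For $t>820$ the coefficient of $\eta_1$ is negative, so $\eta_1=11/12$ and the accuracy is 71. This refutes the third. ∎

For the last row of the table, note that $z_t=(1,1)$ while $\lambda(t)<820$. In that range Algorithm 2 falls back exactly when $61+9\mu\lambda(t)\ge91-2\mu\lambda(t)$, which for integers means $\lambda(t)\ge112$. The multiplier eventually cycles through $103,\dots,112$. Each cycle has nine slots with accuracy 91 and delay 11, and one slot with accuracy 61 and delay 1.

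## B Proof of Lemma 1

Let $Q_t=\frac12\sum_{k=1}^K(\lambda_k(t)^2-\epsilon^2)$. Every summand is nonnegative, and $Q_1=0$. For active $k$, (3) gives

$$\lambda_k(t+1)^2\le\big(\lambda_k(t)+g_{k,t}(x_t)\big)^2+\epsilon^2.$$

Expand the square, sum over active $k$ and $t\le T$, and take expectations. By (2) and Assumption 2,

$$0\le\mu\,\mathbb EQ_{T+1}\le\sum_{t=1}^T\mathbb E\big[U_t(x_t)-J_t(x_t)\big]+\mu Tb_T.\tag{13}$$

Inserting (9) and $U_t(x_t)\le U_t^{\max}$ into (13) yields

$$\mathbb EQ_{T+1}+\sigma\sum_{t=1}^T\mathbb E\Lambda_t\le\sigma TB_T.$$

Both terms on the left are nonnegative. The bound on the second term is (6). For (5), the update (3) gives

$$\sum_{t\in\mathcal T_k(T)}g_{k,t}(x_t)\le\lambda_k(T+1)-\epsilon\le\sqrt{2Q_{T+1}},\tag{14}$$

where the last step uses $(\lambda-\epsilon)^2\le\lambda^2-\epsilon^2$ for $\lambda\ge\epsilon$. Jensen's inequality and $\mathbb EQ_{T+1}\le\sigma TB_T$ now give (5). Finally, inserting (10) into (13) and applying (6) gives (7). ∎

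## C Proof of Theorem 2

Since $x_t=z_t$, every decision $y$ satisfies $\hat J_t(x_t)\ge\hat J_t(y)-G_t$. By (2), this reads

$$J_t(x_t)\ge U_t(y)-G_t-\mu\sum_k\lambda_k(t)\big[g_{k,t}(y)+\Delta_{k,t}(x_t)-\Delta_{k,t}(y)\big].$$

Take expectations, recalling that $\lambda_k(t)$ is $\mathcal F(t)$-measurable and $\mathbb EG_t\le C_{\rm gap}$.

For $y=x_t^0$, Assumptions 4 and 3(b′) bound the expectation of the $k$-th summand by $-\sigma\,\mathbb E\lambda_k(t)$. This gives (9).

For $y=x_t^*$, Assumption 3(a) and (4) bound it by $(\delta-\delta^*)\,\mathbb E\lambda_k(t)$. This gives (10).

Lemma 1 now yields (5)–(7). Since $B_T$ is bounded in $T$, dividing (5) by $N_k(T)$ gives (11). ∎

## D Proof of Lemma 2

(i) Let $\tau$ be the largest stage time. As a function of the single compression rate, the error is

$$f(\eta)=\max\{\tau,a\eta/c\}-\max\{\tau,a\eta/\hat c\}.$$

We have $f(0)=0$. If $c\le\hat c$, the successive slopes of $f$ on $[0,\infty)$ are $0$, $a/c$ and $a/c-a/\hat c$, so $f$ is nondecreasing. If $c\ge\hat c$, it is nonincreasing by symmetry. In either case $f(\eta^{\min})$ lies between $0$ and $f(\eta)$ for $\eta\ge\eta^{\min}$. This gives (8), and hence 3(b′).

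(ii) The delay (1) is convex and nonincreasing in $\boldsymbol c$. By monotonicity and Jensen's inequality,

$$D_k(x_t^0,\hat{\boldsymbol c}(t))\le D_k(x_t^0,\mathbb E_t\boldsymbol c(t))\le\mathbb E_tD_k(x_t^0,\boldsymbol c(t)).$$

So $\mathbb E_t\Delta_{k,t}(x_t^0)\ge0$, and 3(b′) follows from 3(b). ∎

## E Proof of Theorem 3

**Part A: The Two Comparisons.** The outcome of the test is $\mathcal F(t)$-measurable. If the algorithm falls back, Assumption 4 and the test give

$$\mathbb E_tJ_t(x_t)\ge S_t\ge\min\{\hat J_t(z_t),U_t^{\max}\}.$$

If it does not, then $\hat J_t(z_t)>S_t$, and (2) and Assumption 3 give

$$\mathbb E_tJ_t(x_t)\ge\hat J_t(z_t)-\mu\min\{\delta,\delta^+\}\Lambda_t.$$

In both cases, therefore,

$$\mathbb E_tJ_t(x_t)\ge S_t-\mu\delta^+\Lambda_t\qquad\text{and}\qquad\mathbb E_tJ_t(x_t)\ge\min\{\hat J_t(z_t)-\mu\delta\Lambda_t,\ U_t^{\max}\}.$$

The first inequality implies (9). To use the second, set

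$$Y_t=\hat J_t(x_t^*)-G_t-\mu\delta\Lambda_t=U_t(x_t^*)-G_t-\mu\sum_k\lambda_k(t)\big[g_{k,t}(x_t^*)+\delta-\Delta_{k,t}(x_t^*)\big],$$

and define $Z_t=Y_t+\mu\sum_k\lambda_k(t)g_{k,t}(x_t^*)$, which is the same expression without the excess delays. The first condition in (4) and the definition of $G_t$ give

$$\mathbb E_tZ_t\le\mathbb E_tY_t\le\hat J_t(z_t)-\mu\delta\Lambda_t.$$

The second condition in (4) and $G_t\ge0$ give $\mathbb E_tZ_t\le U_t^{\max}$. Hence $\mathbb EJ_t(x_t)\ge\mathbb EZ_t$. By the third condition in (4) and Assumption 5, $\mathbb EZ_t$ is at least the right side of (10). Lemma 1 now yields (5)–(7).

**Part B: Rarely Active Tasks.** Fix $k$ and let $u_t=\max\{0,\lambda_k(t)-\epsilon-\theta\}$. Then $u_1=0$, and $u_t$ does not change in slots where $k$ is inactive. In an active slot, (3) gives

$$u_{t+1}^2\le\big(u_t+g_{k,t}(x_t)\big)^2.$$

If $u_t>0$ in such a slot, then $\Lambda_t>\theta$. It follows that $S_t\ge U_t^{\max}$, so the algorithm runs the baseline. Assumption 4 therefore gives $\mathbb E[u_tg_{k,t}(x_t)]\le0$. Summing over the active slots and using Assumption 2, we obtain

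$$\mathbb Eu_{T+1}^2\le\xi^2N_k(T).$$

Since $\lambda_k(T+1)-\epsilon\le\theta+u_{T+1}$, the first inequality in (14) and Jensen's inequality give (12). Dividing by $N_k(T)\to\infty$ gives (11). ∎
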